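# On the integration of semidifferentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how integrable a lower G-semiderivative on $\mathbb{R}^n$ must be for the function to be its integral along almost every segment. We attach to the class $G$ an integer $k\in\{1,\dots,n\}$, its rank. We assume that $G$ contains the linear functions, that its elements are locally bounded from below, and that they are locally bounded and can be raised along $k$-dimensional subspaces. Then local integrability in the Lorentz space $L^{k,1}$ is sufficient. For $k\ge2$ this is optimal: under any bound on the rearrangement which does not force $L^{k,1}_{\rm loc}$, even the mean value inequality can fail on a set of segments of positive measure. For the same classes, and with no integrability assumption, the semiderivative outside a null set determines the function up to a constant and decides whether it is lipschitzian, C-decreasing or quasiconvex.

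**Keywords** Semidifferentiable functions · Mean value theorem · Integration · Lorentz spaces

## 1 Introduction

Semidifferentiable functions were introduced by Giannessi [1] in order to state optimality conditions for nonsmooth, possibly discontinuous, data. The semiderivative is chosen in a prescribed class $G$ of positively homogeneous functions; for the basic classes see [2]. Castellani and Pappalardo [3] obtained the mean value inequality

$$f(b)-f(a)\le \underline D_Gf(c,b-a)\qquad\text{for some } c\in[a,b) \tag{1}$$

when the elements of $G$ are locally bounded from below and can be raised along any single direction without leaving $G$. For $n\ge2$ the second requirement, their property (D), excludes all classes of continuous functions.

In this note we ask what happens when the elements of $G$ can be raised only along larger sets. Can integrability of the semiderivative make up for the loss? More precisely, we look for the integrability which guarantees (1), or the stronger formula

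$$f(b)-f(a)=\int_0^1\underline D_Gf(a+t(b-a),b-a)\,dt, \tag{2}$$

for almost every pair $(a,b)$.

The answer depends on $G$ through a single integer $k$, its rank. Under the properties (B), (L) and (D$_k$) of Sect. 2, and for $k\ge 2$, the exact threshold is the Lorentz space $L^{k,1}$ (Theorem 3). In particular, $L^q_{\rm loc}$ is enough if and only if $q>k$. The linear, the sublinear and the continuous functions give $k=n$, and every intermediate value is attained by a rotation invariant class. The critical exponent is an integer even if the elements of $G$ can be raised along fractal cones, because only the linear span of these cones matters. This is due to the construction of Sect. 3.

Let us compare this with earlier work. Inequality (1) holds for the lower Dini derivative of every lower semicontinuous function [4], but that derivative may be much larger than $\underline D_Gf$. Other mean value theorems for homogeneous approximations are in [5,6]. The results of [7,8] use points near the segment. Godefroy [9] studied everywhere subdifferentiable functions by the real variable methods of [10], which is also the source of the Baire category scheme used below. In the integration theory of subdifferentials, Wu and Ye [11] assume that the difference of the two functions is lower semicontinuous, while the functions determined or represented by Lassonde [12] are continuous along the segments of their domain. We make neither assumption.

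The space $L^{n,1}$ is known from Stein [13], see also [14], as the sharp condition for a Sobolev function to be continuous. We borrow from that theory an oscillation estimate and the idea of the cut-off functions in Lemma 5. Here, however, Sobolev regularity is a conclusion rather than a hypothesis, and the exponent need not be $n$.

We now fix the definitions. We write $|A|$ for Lebesgue measure, $B(x,r)$ for an open Euclidean ball, $B_r=B(0,r)$, and

$$D_-f(x,v)=\liminf_{t\to0^+}\frac{f(x+tv)-f(x)}t .$$

Throughout, $G$ is a set of positively homogeneous functions from $\mathbb{R}^n$ to $\mathbb{R}$.

**Definition 1** ([1,3]) An element $g\in G$ is a *lower G-approximation* of $f:\mathbb{R}^n\to\mathbb{R}$ at $x$ if

$$f(x+v)\ge f(x)+g(v)-o(\|v\|)\qquad\text{as } v\to0. \tag{3}$$

If there is a pointwise greatest lower G-approximation, it is the *lower G-semiderivative* $\underline D_Gf(x,\cdot)$. We call $f$ *lower G-semidifferentiable* if this happens at every $x$.

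A vector $p$ is a *subgradient* (in the Fréchet sense) if $g=\langle p,\cdot\rangle$ satisfies (3). Notice that (3) implies $g\le D_-f(x,\cdot)$.

**Definition 2** If $G$ contains the linear functions, its *rank* is

$$r(G)=\min\big\{\dim\operatorname{span}\{v: g(v)>0\}\ :\ g\in G,\ g\not\le0\big\}.$$

**Example 1** Let $G$ consist of continuous functions, contain $0$, and be stable under addition of linear functions. This covers the linear, the sublinear, the superlinear, the difference sublinear and the continuous positively homogeneous functions. The sets $\{g>0\}$ are open, so $r(G)=n$.

**Example 2** We call $G$ *isotropic* if it contains $0$, its elements are bounded on the unit sphere, and it is stable under finite maxima, orthogonal changes of variables, and the maps

$$g\mapsto\lambda g+\langle p,\cdot\rangle-c\|\cdot\|,\qquad \lambda>0,\ p\in\mathbb{R}^n,\ c\ge0 .$$

For instance, let $G_k$ consist of the positively homogeneous $g$, bounded on the unit sphere, such that every $v$ lies in a $k$-dimensional subspace $V$ for which $g|_V$ is lower semicontinuous at $v$. This class is isotropic. If $g\in G_k$ is positive somewhere, it is positive on a nonempty open subset of a $k$-dimensional subspace. Moreover $\langle\nu,\cdot\rangle_+\mathbf 1_V\in G_k$ whenever $\nu\in V$ and $\dim V=k$. Hence $r(G_k)=k$.

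## 2 An integration result

We use three properties of $G$. The first is taken from [3]. The third is a $k$-dimensional counterpart of property (D), and (D) implies (D$_1$).

**Property (B)** Each $g\in G$ is bounded from below on the unit sphere.

**Property (L)** $G$ contains the linear functions.

**Property (D$_k$)** Let $g\in G$, let $V$ be a $k$-dimensional subspace and let $\nu\in V$ be a unit vector. Then $g$ is bounded on the unit sphere of $V$, and there are $\widehat g\in G$ and $M>0$ such that

$$\widehat g\not\le g,\qquad \widehat g\le g+M\langle\nu,\cdot\rangle_+\mathbf 1_V .$$

**Proposition 1** *The classes of Example 1 and all isotropic classes satisfy (B), (L) and (D$_k$) with $k=r(G)$.*

*Proof* Only (D$_k$) needs a proof. In Example 1 take $\widehat g=g+\langle\nu,\cdot\rangle$.

Let $G$ be isotropic. Applying an orthogonal map to a function which attains the rank, we find $g_0\in G$ with $g_0(\nu)>0$ and $g_0\le0$ outside $V$. Choose $c$ with $|g|,|g_0|\le c\|\cdot\|$ and set $g_1=g_0+c\langle\nu,\cdot\rangle-c\|\cdot\|$. Then $g_1(\nu)>0$ and

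$$g_1\le\min\{g_0,c\langle\nu,\cdot\rangle\}\le c\langle\nu,\cdot\rangle_+\mathbf 1_V .$$

It suffices to take $\widehat g=\max\{g,\lambda g_1-c\|\cdot\|\}$ with $\lambda$ large. □

When $k=1$, the last formula raises $g$ on one ray only, and by any prescribed amount. So isotropic classes of rank one fall under [3], and (1) holds for them on every segment.

Let $U\subseteq\mathbb{R}^d$ be open. We call $f:U\to\mathbb{R}$ *calm* if for each $x\in U$ there is $m$ such that $f(y)\ge f(x)-m\|y-x\|$ for all $y$ near $x$. Calm functions are lower semicontinuous. Under (B), every lower G-semidifferentiable function is calm. The next lemma is of a classical kind (compare [10]).

**Lemma 1** *Let $f:U\to\mathbb{R}$ be calm.*

*(i) If $F\ne\emptyset$ is closed in $U$, there are a ball $B_0\subseteq U$ centred on $F$ and $m>0$ such that*

$$f(y)\ge f(x)-m\|y-x\|,\qquad\forall x\in F\cap B_0,\ \forall y\in B_0. \tag{4}$$

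*In particular $f$ is lipschitzian on $F\cap B_0$. The same $B_0$ and $m$ can be chosen for two calm functions.*

*(ii) At almost every $x$, the function $f$ has exactly one subgradient $\nabla f(x)$, which is also its approximate gradient. Moreover $D_-f(x,v)=\langle\nabla f(x),v\rangle$ for almost every $(x,v)$.*

*Proof* Let $E_m$ be the set of $x\in U$ such that $f(y)\ge f(x)-m\|y-x\|$ for all $y\in U\cap B(x,1/m)$. These sets increase to $U$, and they are closed in $U$ by lower semicontinuity. Baire's theorem in $F$ gives (i). For two functions we intersect the corresponding sets.

Next, $U$ is a countable union of compact sets $E$, each contained in some $E_m$ and of diameter less than $1/m$. Let $w$ be a lipschitzian extension of $f|_E$. Almost every $x\in E$ is a density point of $E$ at which $w$ is differentiable, and then $\nabla w(x)$ is the approximate gradient of $f$. For small $v$ choose $y\in E$ with $\|y-x-v\|=o(\|v\|)$. We get

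$$f(x+v)\ge w(y)-o(\|v\|)\ge f(x)+\langle\nabla w(x),v\rangle-o(\|v\|),$$

so $\nabla w(x)$ is a subgradient. Testing any subgradient $p$ at the same points $y$ gives $\langle p-\nabla w(x),v\rangle\le o(\|v\|)$, whence $p=\nabla w(x)$.

Finally, consider the Borel set of $(x,v)\in E\times\mathbb{R}^d$ such that $x+tv\notin E$ for all small $t>0$. For fixed $v\neq0$, its section meets each line parallel to $v$ in a countable set. So it is null, and for almost every $(x,v)\in E\times\mathbb{R}^d$ we have $D_-f(x,v)\le\langle\nabla w(x),v\rangle$. The opposite inequality holds for every subgradient. □

We fix a Borel version of $\nabla f$. If $G$ satisfies (B) and (L) and $f$ is lower G-semidifferentiable, then

$$\langle\nabla f(x),\cdot\rangle\le\underline D_Gf(x,\cdot)\le D_-f(x,\cdot)\qquad\text{for a.e. }x, \tag{5}$$

and therefore

$$\underline D_Gf(x,v)=\langle\nabla f(x),v\rangle\qquad\text{for a.e. }(x,v). \tag{6}$$

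So the size of the semiderivative is measured by $\nabla f$. We stress that $\nabla f$ is not known to be a distributional gradient.

For a measurable field $\xi$, let $\xi^*(s)=\inf\{t\ge0:|\{\|\xi\|>t\}|\le s\}$ be its decreasing rearrangement, and put

$$N_k(\xi;A)=\int_0^\infty|\{x\in A:\|\xi(x)\|>t\}|^{1/k}\,dt=\frac1k\int_0^\infty(\xi\mathbf 1_A)^*(s)\,s^{1/k-1}\,ds .$$

We write $\xi\in L^{k,1}_{\rm loc}$ if this is finite for all balls $A$. Thus $L^{1,1}_{\rm loc}=L^1_{\rm loc}$, and $L^q_{\rm loc}\subseteq L^{k,1}_{\rm loc}$ for $q>k$.

We call a calm function $f:U\to\mathbb{R}$ *admissible* if

$$\liminf_{y\to x,\ y\in B}f(y)=f(x)\qquad\text{for every open ball $B$ and every }x\in U\cap\partial B. \tag{7}$$

**Lemma 2** *Let $G$ satisfy (B) and (D$_k$), and let $f$ be lower G-semidifferentiable. Then the restriction of $f$ to any affine subspace of dimension at least $k$ is admissible.*

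*Proof* Suppose that (7) fails for a ball $B$ of such a subspace, with radius $\rho$ and centre $x+\rho\nu$, where $\|\nu\|=1$. Then $f\ge f(x)+c$ on $B$ near $x$, for some $c>0$. Take a $k$-dimensional subspace $V\ni\nu$ parallel to the given affine subspace. Let $\widehat g$ be given by (D$_k$) for $g=\underline D_Gf(x,\cdot)$, and let $v$ be small.

If $v\in V$ and $x+v\in B$, then $f(x+v)-f(x)\ge c\ge\widehat g(v)$. If $v\in V$ and $x+v\notin B$, then $\langle\nu,v\rangle\le\|v\|^2/(2\rho)$, so $\widehat g(v)\le g(v)+M\|v\|^2/(2\rho)$. If $v\notin V$, then $\widehat g(v)\le g(v)$. Hence $\widehat g$ is a lower G-approximation at $x$, which contradicts $\widehat g\not\le g$. □

**Lemma 3** *Let $f,h$ be admissible on $\mathbb{R}^d$ and suppose that $\xi=\nabla f-\nabla h\in L^{d,1}_{\rm loc}$. Then $u=f-h$ is continuous and belongs to $W^{1,1}_{\rm loc}$, with weak gradient $\xi$.*

*Proof* Let $\Omega$ be the largest open set on which $u$ is continuous and locally $W^{1,1}$. The weak gradient of a Sobolev function is almost everywhere its approximate gradient [15, Sect. 6.1], so on $\Omega$ it equals $\xi$.

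For a bounded open convex set $A$ and $u\in W^{1,1}(A)$, with mean value $u_A$, one has [16, Lemma 7.16]

$$|u(x)-u_A|\le\frac{(\operatorname{diam}A)^d}{d\,|A|}\int_A\frac{\|\nabla u(y)\|}{\|x-y\|^{d-1}}\,dy\qquad\text{for a.e. }x\in A.$$

Also $\int_E\|x-y\|^{1-d}dy\le c_d|E|^{1/d}$ for every measurable $E$. Integrating over the level sets of $\|\xi\|$, we obtain

$$\operatorname{osc}_Au\le \gamma_d\,\frac{(\operatorname{diam}A)^d}{|A|}\,N_d(\xi;A) \tag{8}$$

for open convex $A$ compactly contained in $\Omega$. By exhaustion, (8) holds for all bounded open convex $A\subseteq\Omega$. By dominated convergence, $N_d(\xi;A)\to0$ as $|A|\to0$, uniformly for $A$ in a fixed ball.

Suppose that $F=\mathbb{R}^d\setminus\Omega$ is nonempty. Lemma 1 gives $B_0=B(x_0,3r)$, with $x_0\in F$, such that $u$ agrees on $F\cap B_0$ with a lipschitzian function $w:\mathbb{R}^d\to\mathbb{R}$. Put $U=B(x_0,r)$. For $y\in U\setminus F$, let $x$ be a nearest point of $F$ and let $B=B(y,\|y-x\|)$. Then $x\in B_0$ and $B\subseteq\Omega\cap B_0$.

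For small $\rho$, the convex set $B\cap B(x,\rho)$ contains a ball of radius $\rho/2$. By (8), $u$ has a finite limit $\ell$ at $x$ along $B$. Applying (7) to $f=u+h$ and to $h$ gives $f(x)=\ell+h(x)$, that is, $\ell=u(x)=w(x)$. Now (8) on $B$ yields

$$|u(y)-w(y)|\le\gamma_d'\,N_d(\xi;B)+\operatorname{Lip}(w)\operatorname{dist}(y,F).$$

Therefore $\theta=u-w$ is continuous on $U$ and vanishes on $F\cap U$. It is locally Sobolev on $U\setminus F$, with integrable gradient.

The truncations $\theta_\varepsilon=\operatorname{sign}(\theta)(|\theta|-\varepsilon)_+$ vanish near $F\cap U$, so they belong to $W^{1,1}_{\rm loc}(U)$. As $\varepsilon\to0$ they converge uniformly to $\theta$, and their gradients $(\xi-\nabla w)\mathbf 1_{\{|\theta|>\varepsilon\}}$ converge in $L^1(U)$. Thus $U\subseteq\Omega$, which contradicts $x_0\in F$. □

**Theorem 1** *Let $G$ satisfy (B), (L) and (D$_k$), where $1\le k\le n$. If $f$ is lower G-semidifferentiable and $\nabla f\in L^{k,1}_{\rm loc}$, then $f\in W^{1,1}_{\rm loc}$, and (1) and (2) hold for almost every $(a,b)$.*

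*Proof* Fix $v$ and a $k$-dimensional subspace $V\ni v$. If $k<n$, and $Q\subset V$ and $Q'\subset V^\perp$ are balls, Hölder's inequality on each level set gives

$$\int_{Q'}N_k(\nabla f(z+\cdot);Q)\,dz\le|Q'|^{1-1/k}N_k(\nabla f;Q+Q')<\infty .$$

Thus, on almost every translate of $V$ (on $V$ itself if $k=n$), the field $\nabla f$ belongs to $L^{k,1}_{\rm loc}$, and its projection on $V$ is almost everywhere a subgradient of the restriction of $f$. By Lemmas 1–3, with $h=0$, this restriction is locally $W^{1,1}$ and the projection is its weak gradient. Mollification and Fubini's theorem give

$$f(x+v)-f(x)=\int_0^1\langle\nabla f(x+tv),v\rangle\,dt\qquad\text{for a.e. }x. \tag{9}$$

Since $v$ is arbitrary and $(x,v,t)\mapsto(x+tv,v,t)$ preserves measure, (6) and (9) give (2) for almost every pair. An integrable function on $(0,1)$ is somewhere at least its mean, so (1) follows.

By (9), $|f(b)-f(a)|$ is locally integrable in $(a,b)$. Hence $f\in L^1_{\rm loc}$. Again by (9), $(f(\cdot+tv)-f)/t\to\langle\nabla f,v\rangle$ in $L^1_{\rm loc}$ as $t\to0$, so $f\in W^{1,1}_{\rm loc}$. □

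## 3 The critical exponent

To show that Theorem 1 is optimal we need a jump which no class of rank at least $k$ can detect. It will take place along the boundary of a compact set $Z$ with the following feature. From each point of $Z$ outside a very small open set, at least one of any $k$ independent rays meets $Z$ again arbitrarily soon. On the exceptional set the jump is removed by cut-off functions. The next two lemmas provide the building block of $Z$ and the cut-off functions.

**Lemma 4** *Let $2\le k\le n$. Every linearly independent $k$-tuple has a compact neighborhood $\mathcal K\subset(\mathbb{R}^n)^k$ for which there are a compact set $P$, with $0\in\operatorname{int}P$, and an $(n-k)$-dimensional ellipsoid $\Sigma\subset P$ with the following property. For all $x\in P\setminus\Sigma$ and $(v_1,\dots,v_k)\in\mathcal K$ there is $i$ such that $x+tv_i\in\operatorname{int}P$ for all small $t>0$.*

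Here an ellipsoid is an injective affine image of a sphere; for $k=n$ it consists of two points.

*Proof* After a linear change of variables, the tuple is $(e_1,\dots,e_k)$. Let $\pi$ be the orthogonal projection onto $\{w\in\mathbb{R}^k\times\{0\}:w_1+\dots+w_k=0\}$ and set

$$\Phi(x)=\|x\|+4k\|\pi x\|,\qquad P=\{\Phi\le1\},\qquad\Sigma=\{x\in\ker\pi:\|x\|=1\}.$$

Since $\dim\ker\pi=n-k+1$, the sphere $\Sigma$ has dimension $n-k$. Define $\mathcal K$ by the inequalities $\|v_i-e_i\|\le1/(8k+2)$.

Only points $x\in\partial P\setminus\Sigma$ need to be considered. There $w=\pi x\ne0$ and

$$\nabla\Phi(x)=\frac{x}{\|x\|}+4k\frac{w}{\|w\|}.$$

The coordinates of $w$ add up to zero, so $w_i\le-\|w\|/(2k)$ for some $i\le k$. Thus $\langle\nabla\Phi(x),e_i\rangle\le-1$. As $\|\nabla\Phi(x)\|\le4k+1$, we get $\langle\nabla\Phi(x),v_i\rangle\le-1/2$. □

In the rest of this section $\omega:(0,\infty)\to(0,\infty)$ is nonincreasing. The bound $\xi^*\le\omega$ means that $|\{\|\xi\|>\omega(s)\}|\le s$ for all $s>0$. We consider the condition

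$$\int_0^1\omega(s)\,s^{1/k-1}\,ds=\infty . \tag{10}$$

**Lemma 5** *Assume (10). Let $S$ be a finite union of $(n-k)$-dimensional ellipsoids and let $\delta>0$. There is a smooth $\psi:\mathbb{R}^n\to[0,1]$ which equals $1$ near $S$, vanishes where $\operatorname{dist}(\cdot,S)\ge\delta$, and satisfies $(\nabla\psi)^*\le\omega$.*

*Proof* Write $d_S=\operatorname{dist}(\cdot,S)$ and choose $\gamma$ with $|\{d_S<r\}|\le\gamma r^k$ for $r\le1$. For $i\ge1$ take smooth functions $\chi_i:\mathbb{R}^n\to[0,1]$ which equal $1$ on $\{d_S\le2^{-i-1}\}$, vanish on $\{d_S\ge2^{-i}\}$, and satisfy $\|\nabla\chi_i\|\le2^{i+2}$.

By (10) and monotonicity, $\sum_i2^{-i}\omega(\gamma2^{-ik})=\infty$. So there is a finite convex combination $\psi=\sum a_i\chi_i$, involving only indices with $2^{-i}<\delta$, such that $a_i\le2^{-i-2}\omega(\gamma2^{-ik})$.

The gradient of $\chi_i$ vanishes outside the shell $\{2^{-i-1}<d_S<2^{-i}\}$, and these shells are disjoint. Hence $\{\|\nabla\psi\|>\omega(s)\}$ is covered by the shells for which $\gamma2^{-ik}<s$. Their union has measure less than $s$. □

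**Theorem 2** *Let $2\le k\le n$ and $\varepsilon>0$, and assume (10). There are $f:\mathbb{R}^n\to[0,1]$ and $p:\mathbb{R}^n\to\mathbb{R}^n$ such that:*

*(i) $f=0$ on $B_1$, while $f=1$ and $p=0$ outside $B_2$;*

*(ii) for every $G$ satisfying (L) and $r(G)\ge k$, the function $f$ is lower G-semidifferentiable, and $\underline D_Gf(x,v)=\langle p(x),v\rangle$ for all $x$ and $v$;*

*(iii) $p^*\le\omega$;*

*(iv) $p$ vanishes identically on $[a,b]$ for all $(a,b)\in B_3\times B_3$ outside a set of measure at most $\varepsilon$.*

*Proof* By Lemma 4 and the Lindelöf property, there is a sequence of triples $(\mathcal K_j,P_j,\Sigma_j)$, $j\ge1$, as in that lemma, such that every independent $k$-tuple belongs to infinitely many $\mathcal K_j$. We construct compact sets $Z_j$ and open sets $O_j\supset Z_j$, starting from $Z_0=\overline B_1$ and $O_0=B_2$.

Given $Z_{j-1}$ and $O_{j-1}$, cover $Z_{j-1}$ by finitely many sets $y+\lambda P_j$, with $\lambda>0$, contained in $O_{j-1}$. Let $Z_j$ be their union, and let $S_j\subset Z_j$ be the union of the corresponding ellipsoids $y+\lambda\Sigma_j$.

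For $a\notin S_j$, the points $b$ such that $[a,b]$ meets $S_j$ lie in the cone with vertex $a$ over $S_j$. This cone is a finite union of smooth images of manifolds of dimension $n-k+1<n$, so it is null. We can therefore choose $0<\delta_j<\min\{1/j,\operatorname{dist}(S_j,\partial B_2)\}$ so that

$$\big|\{(a,b)\in B_3\times B_3:\operatorname{dist}([a,b],S_j)\le\delta_j\}\big|\le2^{-j}\varepsilon . \tag{11}$$

Apply Lemma 5 to $S_j$, $\delta_j$ and the function $s\mapsto2^{-j}\omega(2^js)$, which also satisfies (10). We obtain $\psi_j$, equal to $1$ on an open set $W_j\supset S_j$, with

$$|\{\|\nabla\psi_j\|>2^{-j}\omega(s)\}|\le2^{-j}s,\qquad\forall s>0. \tag{12}$$

Let $A_j$ be the set of points $x$ such that, for every $(v_1,\dots,v_k)\in\mathcal K_j$, there are $i$ and $t\in(0,1/j)$ with $x+tv_i\in\operatorname{int}Z_j$. This set is open because $\mathcal K_j$ is compact, and it contains $Z_j\setminus S_j$ by Lemma 4. We finish the step by choosing an open set $O_j$ with

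$$Z_j\subset O_j\subset\overline O_j\subset O_{j-1}\cap(A_j\cup W_j).$$

The $Z_j$ increase and the $O_j$ decrease. So the compact set $Z=\bigcap_j\overline O_j\subset B_2$ contains every $Z_j$, and $Z\subseteq A_j\cup W_j$ for all $j\ge1$. Define

$$f=0\ \text{ on }Z,\qquad f=\prod_{j\ge1}(1-\psi_j)\ \text{ outside }Z.$$

Since $\psi_j$ vanishes at distance at least $1/j$ from $Z$, the product is locally finite outside $Z$, and $f$ is smooth there. Let $p$ be the gradient of $f$ outside $Z$, and let $p=0$ on $Z$.

Statement (i) is clear. Statement (iii) follows from (12) and $\|p\|\le\sum_j\|\nabla\psi_j\|$. Statement (iv) follows from the same inequality and (11).

It remains to prove (ii). Outside $Z$ it follows from (L) and the differentiability of $f$. Let $x\in Z$. Since $f\ge0=f(x)$, the zero function is a lower G-approximation at $x$. We claim that

$$\dim\operatorname{span}\{v:D_-f(x,v)>0\}\le k-1. \tag{13}$$

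If $x$ belongs to some $W_j$, then $f$ vanishes near $x$ and (13) is trivial. Otherwise $x\in A_j$ for all $j$. Any independent tuple $(v_1,\dots,v_k)$ lies in infinitely many $\mathcal K_j$. Hence, for some $i$, we have $x+tv_i\in Z$ for arbitrarily small $t>0$, and so $D_-f(x,v_i)=0$. This proves (13).

Every lower G-approximation $g$ at $x$ satisfies $g\le D_-f(x,\cdot)$. By (13) and $r(G)\ge k$, this forces $g\le0$. Therefore $\underline D_Gf(x,\cdot)=0$. □

For $k=2$, the lower Dini derivative of this function agrees at each point with $\langle p(x),\cdot\rangle$ outside a single line of directions. That one exceptional line is enough to destroy (1) on a set of segments of positive measure.

We can now answer the question of the introduction.

**Theorem 3** *Let $G$ satisfy (B), (L) and (D$_k$) with $k=r(G)\ge2$; for instance, let $G$ be a class of rank $k\geq2$ from Example 1 or 2. Let $\omega$ be positive and nonincreasing, and let $\mathcal F_\omega$ be the family of lower G-semidifferentiable functions with $(\nabla f)^*\le\omega$. The following are equivalent:*

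*(a) $\int_0^1\omega(s)s^{1/k-1}ds<\infty$;*

*(b) every $f\in\mathcal F_\omega$ satisfies (2) for almost every pair of points;*

*(c) every $f\in\mathcal F_\omega$ satisfies (1) for almost every pair of points;*

*(d) $\mathcal F_\omega\subseteq W^{1,1}_{\rm loc}$.*

*If the bound $(\nabla f)^*\le\omega$ is replaced by $\nabla f\in L^q_{\rm loc}$, where $1\le q\le\infty$, each of (b), (c), (d) holds if and only if $q>k$.*

*Proof* Under (a), every $f\in\mathcal F_\omega$ has $\nabla f\in L^{k,1}_{\rm loc}$, and Theorem 1 gives (b), (c) and (d).

If (a) fails, take $f$ from Theorem 2 with $\varepsilon<|B_1|\,|B_3\setminus B_2|$. Then $\nabla f=p$ almost everywhere, so $f\in\mathcal F_\omega$. For a set of pairs of positive measure, $f(b)-f(a)=1$ while the semiderivative vanishes at every point of $[a,b]$. Thus (b) and (c) fail. So does (d), because a Sobolev function satisfies (9).

For the last assertion, Theorem 1 covers $q>k$. For $q\le k$ use

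$$\omega(s)=\frac{s^{-1/k}}{k+\log(1/s)}\quad(s\le1),\qquad\omega(s)=\frac1k\quad(s\ge1).$$

This function is nonincreasing and satisfies (10), and $\int_0^1\omega^k\,ds<\infty$ because $k\ge2$. Hence the field $p$, which vanishes outside $B_2$, belongs to $L^q$. □

## 4 Some applications

In [3], inequality (1) gives criteria for a function to be lipschitzian, C-decreasing or quasiconvex, with hypotheses imposed at every point. For general continuous functions no null set can be neglected in such criteria, as the Cantor function shows. We prove that for semidifferentiable functions any null set can be neglected, although (1) may fail.

*In this section $G$ satisfies (B), (L) and (D$_k$) for some $k\in\{1,\dots,n\}$, and $f,h$ are lower G-semidifferentiable.* By Lemma 2 they are admissible on $\mathbb{R}^n$. No integrability is assumed.

**Theorem 4** *Let $\kappa\ge0$. If $\underline D_Gf(x,v)\le\underline D_Gh(x,v)+\kappa\|v\|$ for almost every $(x,v)$, then $f-h$ is lipschitzian with constant $\kappa$. In particular, if the two semiderivatives agree almost everywhere, then $f-h$ is constant.*

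*Proof* By (6), $\|\nabla f-\nabla h\|\le\kappa$ almost everywhere. By Lemma 3, $f-h$ is continuous and has this difference as its weak gradient. □

So the semiderivative determines even the jump in Theorem 2, although integration along segments misses it. The other two criteria rest on a one-sided statement.

**Lemma 6** *Let $\varphi$ be admissible on an open set $U$ and let $e$ be a unit vector. If $\langle\nabla\varphi,e\rangle\le0$ almost everywhere, then $\varphi$ is nonincreasing along every segment of $U$ with direction $e$.*

*Proof* We first show that if $\varphi\ge r$ almost everywhere on an open set $U'\subseteq U$, then $\varphi\ge r$ on $U'$. Otherwise let $E$ be the closure in $U'$ of $U'\cap\{\varphi<r\}$. By Lemma 1, $\varphi|_E$ is continuous in a ball centred on $E$, and this ball contains a point $x$ with $\varphi(x)<r$. Hence $\varphi<r$ on $E\cap B(x,2\rho)$ for some small $\rho$, and this set is null. Choose $y\in B(x,\rho)\setminus E$ and a nearest point $x'\in E$. Then $\varphi\ge r$ on $B(y,\|y-x'\|)$ and $\varphi(x')<r$, contrary to (7). Together with lower semicontinuity, this shows that, for every null set $N$,

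$$\text{each }y\in U\text{ is a limit of points }y_i\notin N\text{ with }\varphi(y_i)\to\varphi(y). \tag{14}$$

Now let $F$ be the relatively closed set of points having no neighborhood on which $\varphi$ is nonincreasing in the direction $e$. It suffices to show that $F$ is empty. If it is not, take $B_0$ and $m$ as in (4) and put

$$w(y)=\sup_{x\in F\cap B_0}\big(\varphi(x)-m\|y-x\|\big),\qquad u=\varphi-w.$$

On $B_0$ the function $w$ is lipschitzian with constant $m$. The function $u$ is nonnegative and admissible there, and it vanishes on $F\cap B_0$. We claim that

$$u(y+te)\le u(y)+mt\qquad\text{whenever } t>0 \text{ and } y,\,y+te\in B_0. \tag{15}$$

This is clear if the segment misses $F$. Since $u\ge0$, it remains to treat the case $y\in F$.

Suppose that $u(y+te)>mt$. By lower semicontinuity there are $c>0$ and a small ball $B$ centred at $y+te$ such that $u>mt+c$ on $\overline B$ and $\overline B-se\subset B_0$ for $0\le s\le t$. Let $s\in(0,t]$ be the first value for which $\overline B-se$ meets $F$. The open balls $B-s'e$ with $0\le s'\le s$ miss $F$, so $u>c$ on $B-se$. But $u$ vanishes at a boundary point of this ball, contrary to (7). This proves (15).

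By (15), each function $t\mapsto\varphi(y+te)-2mt$ is nonincreasing in $B_0$. Therefore $t\mapsto\varphi(y+te)$ is almost everywhere differentiable, and its increments are at most the integrals of its derivative. On almost every line this derivative equals $\langle\nabla\varphi,e\rangle\le0$ almost everywhere. So $\varphi(y+te)\le\varphi(y)$ in $B_0$ for all $y$ outside a null set. By (14) and lower semicontinuity the same holds for every $y$. This contradicts the fact that $B_0$ is centred on $F$. □

Given a convex pointed cone $C$, the function $f$ is *C-decreasing* if $f(x+v)\le f(x)$ for all $x\in\mathbb{R}^n$ and $v\in C$.

**Theorem 5** *The function $f$ is C-decreasing if and only if, for each $v\in C$, we have $\underline D_Gf(x,v)\le0$ for almost every $x$.*

*Proof* Necessity follows from $\underline D_Gf\le D_-f$. Sufficiency follows from (5) and Lemma 6. □

The last proof follows the three-point argument used for subdifferentials in [17] (see also [18]). Lemma 6 allows us to choose the points outside a given null set.

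**Theorem 6** *The function $f$ is quasiconvex if and only if there is a null set $N$ such that*

$$\min\{\underline D_Gf(x,y-x),\ \underline D_Gf(y,x-y)\}\le0,\qquad\forall x,y\notin N. \tag{16}$$

*Proof* If $f$ is quasiconvex and $f(y)\le f(x)$, then $\underline D_Gf(x,y-x)\le D_-f(x,y-x)\le0$. This gives (16) with $N=\emptyset$.

For the converse, enlarge $N$ so that (5) holds outside it. We first prove a claim: if $b\in(a,c)$ and $f(a)<f(b)$, then every open set $O\supset[a,b]$ contains a point $x\notin N$ with $\langle\nabla f(x),c-x\rangle>0$.

Consider the map

$$T(z,s)=c+\exp(-s)(a-c+z),\qquad z\perp a-c,\quad s\in\mathbb{R}.$$

It is a smooth diffeomorphism onto an open half-space, and $\partial_sT=c-T$. The function $f\circ T$ is calm. It is also admissible, because the image of a ball under $T$ has an interior tangent ball at each boundary point. By the chain rule for subgradients, the $s$-component of $\nabla(f\circ T)$ is $\langle\nabla f(T),c-T\rangle$ almost everywhere. If the claim were false, Lemma 6 on $T^{-1}(O)$, along the line $z=0$, would give $f(b)\le f(a)$. The claim follows.

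Suppose now that $b\in(a,c)$ and $f(b)>\max\{f(a),f(c)\}$. The set $\{f>f(c)\}$ is open and contains $b$, so it contains a point of $(b,c)$. It therefore meets $(x,c)$ for all $x$ close enough to $[a,b]$. By the claim, choose such an $x\notin N$ with $\langle\nabla f(x),c-x\rangle>0$, and take $b'\in(x,c)$ with $f(b')>f(c)$.

The open half-space $\{y:\langle\nabla f(x),y-x\rangle>0\}$ contains $[c,b']$. The claim, applied to the triple $(c,b',x)$, gives a point $y\notin N$ in this half-space with $\langle\nabla f(y),x-y\rangle>0$. By (5), the pair $x,y$ violates (16). □
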